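\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gen}{gen}

\title{Polynomial-Time State Estimation Under the Maximal Number of\\ Sensor and Actuator Attacks:\\ Random High-Order Systems with Known Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the cost of reconstructing the state of a linear system with $m$ inputs and $p$ outputs, when an adversary who knows the system manipulates a fixed, unknown set of $r$ actuators and $s$ sensors at will. Existing exact observers may examine exponentially many candidate sets. In the first part of the paper, we show that this is unnecessary for random systems of high order, provided that the initial state is known and there is no noise. Let the system matrices be Gaussian and the order be $n\ge (m+p)^c$, where $c$ is a large absolute constant. With high probability, one deterministic observer then reconstructs the state under every attack, whenever $\min(2r,m)+2s\le p$. It has delay $(p+1)n$ and uses polynomially many exact real operations per step. For $r\ge1$, no observer tolerates more attacks. The same holds for every stable system after a small random perturbation of sufficiently many of its Markov parameters. In the second part, we construct the observer. It turns the measurements into many sparse recovery problems with a common support, one per frequency. An inequality from free probability then shows that, whatever the attack, the cost of a candidate support is approximately determined by a bounded number of linear statistics.
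\end{abstract}

\section{Introduction}

Cyber-physical systems act on the world through actuators and learn about it through sensors, and an intruder may take over devices of either kind. Secure state estimation is the task of recovering the state when this happens to a bounded but unknown set of devices. It is by now well understood when the task can be done. Much less is known about when it can be done efficiently.

This paper addresses the second question for attacks on sensors \emph{and} actuators. The attack signals are unrestricted and may depend on the system matrices.

Fawzi et al.\ \cite{fawzi} characterized the attacks that can be corrected and proposed a convex decoder, which is not guaranteed to correct all of them. Pasqualetti et al.\ \cite{fabio} identified attacks with a combinatorial bank of filters. Shoukry et al.\ \cite{smt} replaced enumeration by satisfiability modulo theory (SMT) solving. Showkatbakhsh et al.\ \cite{source}, whose work is the starting point of this paper, proved that the state can be recovered under $r$ actuator and $s$ sensor attacks exactly when the system is $(2r,2s)$-sparse strongly observable. They also built an SMT-based observer and found that it scales well on randomly generated systems, but gave no polynomial bound on its running time.

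Mao et al.\ \cite{mao} studied the complexity of the problem when only sensors are attacked. It is NP-hard in general. It is polynomial, whenever it is solvable, if all eigenvalues have geometric multiplicity one, because the state then splits into modes that can be recovered by voting. An attacked actuator can drive every mode, so this method does not extend. To our knowledge, no efficient observer was known to tolerate the maximal number of sensor and actuator attacks on random systems.

A separate line of work concerns sparse vectors with a common support. Subspace methods recover the support when the vectors have full rank \cite{davies}, which an adversary can avoid by sending proportional signals. The case in which each vector has its own measurement matrix was studied by Baron et al.\ \cite{baron} and by Heckel and B\"olcskei \cite{heckel}, who obtained gains for random signals, and by Ramesh et al.\ \cite{ramesh}, for signals fixed independently of the matrices. Stojnic et al.\ \cite{stojnic} showed that a convex program approaches the optimal threshold for long blocks, when a dense Gaussian matrix has nearly as many rows as columns. We need signals that are chosen after the matrices, and an arbitrary ratio of unknowns to equations.

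The paper makes three contributions.
\begin{itemize}
\item We introduce frequency diversity, a property of random systems. With high probability, a sufficiently diverse system with known initial state admits a polynomial-time observer that tolerates the largest possible number of attacks (Theorem~\ref{thm:main}).
\item We show that Gaussian systems of polynomially large order are sufficiently diverse. So is every stable system after a small random perturbation of enough Markov parameters. This gives an average-case result and a smoothed result in the sense of \cite{smoothed} (Corollary~\ref{cor:models}).
\item We give a polynomial-time search for the common support of adversarial signals measured by polynomially many independent Gaussian matrices (Theorem~\ref{thm:search}). It returns a list of candidates, and works for supports of size up to any fixed fraction, less than one, of the number of rows.
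\end{itemize}
These are results about complexity. The exponents are large and we have not computed them. The arithmetic is exact, and noise is not treated. Corollary~\ref{cor:unknown} covers unknown initial states, but only for attacks that do not obey a short linear recurrence.

Several tools are borrowed. Our main estimate is a finite-dimensional version of Haagerup's inequality \cite{haagerup} for Wick words \cite{bks,ricard}, proved with the Fock space model of \cite{shl} and the genus expansion \cite{mingo}. The passage from a low-rank approximation to a search follows the approximation schemes for dense constraint problems \cite{fk}, with weights as in \cite{vega}. The scoring rule is the local-ratio idea of \cite{bye}.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:conditions} states the results. Section~\ref{sec:observer} constructs the observer. Section~\ref{sec:random} treats the two random models, and Section~\ref{sec:conc} concludes. Two proofs are deferred to the Appendix.

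\section{Problem Definition}\label{sec:problem}

\subsection{Notation}

Inputs and outputs are both called \emph{channels}. They are indexed by $\U=\{1,\dots,m\}$ and $\Y=\{m+1,\dots,N\}$, where $m,p\ge1$ and $N=m+p$. We call $\U$ and $\Y$ the two \emph{sides}. For a set $T$ of channels, $T_u=T\cap\U$ and $T_y=T\cap \Y$, the complement is $\overline T$, and $\one_T$ is the indicator vector or the corresponding diagonal matrix. We write $H_T$ for the columns of $H$ indexed by $T$, and $z|_T$ for the restriction of a vector.

The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. A random matrix with $p$ rows is \emph{standard} if its entries are independent circular complex Gaussians of variance $1/p$. A sequence $y(t)$ is identified with the formal series $y(\zeta)=\sum_{t\ge0}y(t)\zeta^t$.

Running time counts arithmetic operations, comparisons and square roots on real numbers.

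\subsection{System and attack model}

We use the attack model of \cite{source}. The system has order $n\ge1$ and evolves as
\begin{equation}\label{eq:sys}
\begin{aligned}
x(t+1)&=Ax(t)+B\big(u(t)+w(t)\big),\\
y(t)&=Cx(t)+D\big(u(t)+w(t)\big)+a(t).
\end{aligned}
\end{equation}
The observer knows the matrices and sees $u$ and $y$. The adversary chooses $e(t)=(w(t),a(t))\in\mathbb R^N$.

\begin{assum}[Bound on the attack]\label{as:sparse}
All the vectors $e(t)$ are supported on one unknown set of at most $r$ inputs and $s$ outputs, where $r\le m$ and $s\le p$ are known.
\end{assum}

\begin{assum}[Initial state]\label{as:init}
The observer knows $x(0)$.
\end{assum}

Assumption~\ref{as:init} holds if the system starts at rest, or if it is observable and the first $n$ samples are free of attacks. It would make the problem trivial if only sensors were attacked. With actuator attacks it does not. For $A=0$, $B=I$ and $D=0$, the observer has to find sparse solutions of a linear system with an arbitrary matrix $C$, and that problem is NP-hard \cite{natarajan}.

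Subtracting the responses to $x(0)$ and $u$ leaves
\begin{equation}\label{eq:H}
y(\zeta)=H(\zeta)e(\zeta),\qquad H(\zeta)=\begin{bmatrix}G(\zeta)&I\end{bmatrix},\qquad G(\zeta)=D+\zeta C(I-\zeta A)^{-1}B.
\end{equation}

\begin{prob}[Efficient secure estimation]\label{prob:1}
For a random system, how many attacks can be tolerated in polynomial time, and is this number smaller than with unlimited computation?
\end{prob}

\begin{prob}[Observer design]\label{prob:2}
Construct a polynomial-time observer that tolerates that number of attacks.
\end{prob}

\section{Conditions for Polynomial-Time Secure Estimation}\label{sec:conditions}

This section answers Problem~\ref{prob:1}. The relevant condition is
\begin{equation}\label{eq:threshold}
\min(2r,m)+2s\le p .
\end{equation}
Its necessity follows from the splitting argument of \cite{fawzi,source}.

\begin{prop}\label{prop:nec}
Let $r\ge1$ and let $B$ have full column rank. If \eqref{eq:threshold} fails, then two attacks satisfying Assumption~\ref{as:sparse} produce the same outputs and different states, from the same $x(0)$ and $u$.
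\end{prop}

\begin{proof}
Choose $\min(2r,m)$ inputs and $\max(p-2s,0)$ outputs. The corresponding submatrix of $G(\zeta)$ has more columns than rows, so it annihilates a nonzero real polynomial vector $w(\zeta)$. Then $Gw$ is supported on at most $2s$ outputs. Write $w=w^1-w^2$ and $Gw=a^2-a^1$, with each $w^i$ supported on at most $r$ inputs and each $a^i$ on at most $s$ outputs. The attacks $(w^i,a^i)$ give equal outputs. Their states differ one step after the first nonzero $w(t)$.
\end{proof}

Sufficiency rests on the following property.

\begin{defn}[Frequency diversity]\label{def:div}
A random system is \emph{$J$-diverse} if there are deterministic nonzero complex numbers $\zeta_j,\gamma_j$, $1\le j\le J$, with two properties. Each $I-\zeta_jA$ is almost surely invertible, and the joint law of the matrices $G_j=\gamma_jG(\zeta_j)$ is within total variation distance $1/J$ of the law of $J$ independent standard matrices.
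\end{defn}

The numbers $\zeta_j$ and $\gamma_j$ are given to the observer. The main result is the following.

\begin{thm}\label{thm:main}
There are an absolute constant $c$ and a deterministic observer with the following property. Let a random system be $J$-diverse with $J\ge N^c$. With probability at least $1-6/J$ over the system, the following holds for all $r,s$ satisfying \eqref{eq:threshold}, all initial states and inputs, and all attacks. Under Assumptions~\ref{as:sparse} and~\ref{as:init}, the observer computes $e(t)$ and $x(t+1)$ exactly from the samples up to time $t+(p+1)n$, using at most $(n+N+J)^c$ operations per step.
\end{thm}

We apply it to two models.

A \emph{Gaussian system} has independent centered Gaussian entries. Those of $A$ have variance $\varsigma^2/n$, for a known $\varsigma\in(0,1]$. Those of $B$, $C$ and $D$ have variance one, and $D=0$ is also allowed. This is the Gaussian counterpart of the random systems simulated in \cite{source}.

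A \emph{perturbed system} starts from any system $(A_0,B_0,C_0,D_0)$ whose spectral radius is less than $1/(1+\vartheta)$, where $\vartheta>0$. Let $G_0$ be its transfer matrix, and let $M_0=\max_{|\zeta|\le1+\vartheta}\|G_0(\zeta)\|$. The perturbed system has transfer matrix
\[
G(\zeta)=G_0(\zeta)+\sigma\sum_{t=1}^{L}\Delta_t\zeta^t ,
\]
where $\sigma>0$ and the entries of the $\Delta_t$ are independent $\mathcal N(0,1)$ variables. Its state consists of the original state and the last $L$ applied inputs. The observer knows the perturbed matrices.

\begin{cor}\label{cor:models}
There is an absolute constant $c$ such that the observer of Theorem~\ref{thm:main} succeeds for all $r,s$ satisfying \eqref{eq:threshold} and all attacks, under Assumptions~\ref{as:sparse} and~\ref{as:init}, with $(n+N)^c$ operations per step,
\begin{enumerate}
\item with probability at least $1-n^{-1/c}$, for a Gaussian system with $n\ge N^c$;
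\item with probability at least $1-L^{-1/c}$, for a perturbed system with $L\ge\big(N+1/\vartheta+\log(2+M_0/\sigma)\big)^c$.
\end{enumerate}
\end{cor}

In both cases $B$ has full column rank almost surely. By Proposition~\ref{prop:nec}, for $r\ge 1$, unlimited computation does not allow even one more attack.

Next we relax Assumption~\ref{as:init}. A system is \emph{strongly observable} if a zero output forces $x(0)=0$, whatever the input; $n$ zero samples then suffice \cite{hautus}. It is \emph{$(r,s)$-sparse strongly observable} if this holds whenever we keep at most $r$ inputs and delete at most $s$ outputs. By \cite{source}, the stronger property with $(2r,2s)$ is necessary for recovering an unknown $x(0)$ under all attacks.

\begin{cor}\label{cor:unknown}
Let a system satisfy the conclusion of Theorem~\ref{thm:main} and be $(r,s)$-sparse strongly observable. Let \eqref{eq:threshold} and Assumption~\ref{as:sparse} hold, and let $x(0)$ be unknown. Suppose that, for a known $\tau$ and every channel $i$ with $e_i\not\equiv0$, the Hankel matrix $[e_i(t+l)]_{0\le t\le\tau,\;0\le l\le pn}$ has full column rank. Then $x(0)$ can be computed from the samples up to time $\tau+(2p+1)n$, in time polynomial in $n,N,J,\tau$.
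\end{cor}

\begin{rem}
The rank condition holds, for example, if the attack on channel $i$ begins at any time between $pn$ and $\tau$. It fails for every $\tau$ only if $e_i$ obeys a linear recurrence of order at most $pn$ from time zero. Such signals are an obstacle for the following reason. If $e(t)=z^t(w_0,a_0)$ and $x(0)=(zI-A)^{-1}Bw_0$, then $y(t)=z^t(G(1/z)w_0+a_0)$. The data are then a single compressed sensing measurement. For one Gaussian matrix, we know of no efficient decoder that recovers all sparse vectors up to the threshold \eqref{eq:threshold}.
\end{rem}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
Subtract the response to $u$. For $\psi\in\mathbb R^{pn+1}$, put $y^\psi(t)=\sum_{l=0}^{pn}\psi_l\,y(t+l)$, and define $x^\psi$ and $e^\psi$ likewise. These signals satisfy \eqref{eq:sys} with zero input. Choose $\psi\ne0$ that solves the $pn$ equations $y^\psi(0)=\dots=y^\psi(n-1)=0$. Sparse strong observability gives $x^\psi(0)=0$. Theorem~\ref{thm:main} therefore yields $e^\psi(0),\dots,e^\psi(\tau)$. By the rank condition, their joint support is the attacked set. The subsystem from the attacked inputs to the other outputs is strongly observable, so $x(0)$ follows by linear algebra.
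\end{proof}

\section{Secure Observer Design}\label{sec:observer}

This section solves Problem~\ref{prob:2} and proves Theorem~\ref{thm:main}. The idea is that an attack with a beginning is visible at every frequency. The observer can therefore look at it through many independent matrices.

\subsection{Overall Architecture}

The observer has two blocks. An algebraic block extracts one vector per frequency from the measurements, and a search block uses these vectors to enlarge a set $E$ of suspected channels.

By time invariance, it suffices to compute $e(0)$ from \eqref{eq:H}. This gives $x(1)$, and the procedure is repeated. Put $H_j=[G_j\ \ I]$. For every $T$, the matrices $H_{j,T}$ and $H(\zeta_j)_T$ have the same column span. In this subsection we assume that
\begin{equation}\label{eq:mds}
\text{any $p$ columns of any $H_j$ are linearly independent.}
\end{equation}
This holds almost surely for standard $G_j$. It implies that any $p$ columns of $H(\zeta)$ are independent over the field of rational functions.

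The attack may grow arbitrarily fast, so $y(\zeta)$ cannot be evaluated. We replace it by a polynomial, using simultaneous Pad\'e approximation. Choose a nonzero real polynomial $\phi$ of degree at most $pn$ such that
\[
\phi(\zeta)y(\zeta)=\eta(\zeta)+O(\zeta^{pn+n+1}),\qquad \deg\eta\le pn .
\]
This imposes $pn$ linear conditions on $pn+1$ coefficients, and uses only $y(0),\dots,y(pn+n)$.

\begin{lem}\label{lem:pade}
If $e$ is supported on a set $S$ with $|S|\le p$, then $\eta=Hf$ for a rational vector $f$ supported on $S$. Moreover, $f=\phi e+O(\zeta^{pn+1})$. In particular, $f$ and $\phi$ determine $e(0)$.
\end{lem}

\begin{proof}
Let $\chi=\det(I-\zeta A)$. Each nonzero minor of $H$ is, up to sign, a possibly empty minor of $G$. Its product with $\chi$ is therefore, up to sign, a minor of
$\left[\begin{smallmatrix}I-\zeta A&-\zeta B\\ C&D\end{smallmatrix}\right]$,
which is a polynomial of degree at most $n$.

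Suppose $|S|<p$, and take a minor of $[H_S\ \ \eta]$ of order $|S|+1$. Its product with $\chi$ is a polynomial of degree at most $pn+n$. The same minor of $[H_S\ \ \phi y]$ vanishes, so this polynomial is $O(\zeta^{pn+n+1})$, and hence is zero. Thus $\eta=Hf$ with $f$ supported on $S$. For $|S|=p$ this is automatic.

Some square submatrix of $H_S$ of order $|S|$ has a nonzero determinant, which vanishes at $\zeta=0$ to order at most $n$. Since $H(f-\phi e)=O(\zeta^{pn+n+1})$, Cramer's rule gives $f-\phi e=O(\zeta^{pn+1})$. Finally, the lowest nonzero coefficient of $\phi$ has some degree $\nu\le pn$, and the coefficient of $\zeta^\nu$ in $f$ is $\phi_\nu e(0)$.
\end{proof}

The search block has access to the data only through the following interface.

\begin{defn}[Oracle]
An \emph{oracle} for a set $S$ receives a set $E$ with $|E|\le p$. It either reports success or returns unit vectors $v_1,\dots,v_J\in\mathbb C^p$. Whenever $|S\cup E|\le p$, it reports success exactly when $S\subseteq E$, and otherwise its vectors satisfy
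\begin{equation}\label{eq:oracle}
v_j\in\spn H_{j,S\cup E},\qquad v_j\perp\spn H_{j,E}\qquad(1\le j\le J).
\end{equation}
\end{defn}

\begin{lem}\label{lem:oracle}
An oracle for the support $S$ of $f$ can be implemented from $\eta$ in polynomial time.
\end{lem}

\begin{proof}
Extend $E$ to a set $E^+$ of $p$ channels. Solve $\eta=H_{E^+}f^+$ over the rational functions, and put $\eta'=\eta-H_E\,f^+|_E$. Report success if $\eta'=0$. When $|S\cup E|\le p$, this happens exactly if $S\subseteq E$.

Otherwise, let $v'_j$ be the first nonzero Laurent coefficient of $\eta'$ at $\zeta_j$. The vector $\eta'$ is a rational combination of the columns in $E^+\setminus E$, and also of those in $S\cup E$. Assume $|S\cup E|\le p$. Both sets of columns are independent at $\zeta_j$, so $v_j'$ lies in both of their spans at $\zeta_j$. The first span meets $\spn H_{j,E}$ only at zero. Project $v'_j$ onto the orthogonal complement of $\spn H_{j,E}$ and normalize. All the rational functions involved have polynomially bounded degree, and can be computed by interpolating determinants.
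\end{proof}

The next theorem is proved in the remaining subsections.

\begin{thm}\label{thm:search}
For every $\epsilon\in(0,1/3)$ there are constants $p_0,c_0$ and a deterministic algorithm with the following property. Let $p\ge p_0$ and $J\ge N^{c_0}$, and let $G_1,\dots,G_J$ be independent standard $p\times m$ matrices. With probability at least $1-1/J$, the following holds for every set $\mathcal A$ of channels, every $S\subseteq\mathcal A$ with $|S|\le(1-3\epsilon)p$, and every oracle for $S$. Given $\mathcal A$ and the $G_j$, the algorithm uses at most $(NJ)^{c_0}$ operations and queries. It returns a list of sets of at most $p$ channels, one of which contains $S$. All queried and returned sets are subsets of $\mathcal A$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At the cost of probability $1/J$, we may assume that the $G_j$ are independent and standard. Let $S$ be the support of $f$.

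It suffices to produce a polynomial list of sets $E$ with $|E|\le p$, one of which contains $S$. For each $E$, try to solve $\eta=H_Ef'$, and accept a solution that has at most $r$ nonzero input entries and $s$ nonzero output entries. The vector $f$ is accepted. For any accepted $f'$, the difference $f-f'$ has at most $\min(2r,m)+2s\le p$ nonzero entries, so $f'=f$. Lemma~\ref{lem:pade} then gives $e(0)$. We produce the list with $\epsilon=1/12$.

Suppose first that $2r\le m$ or $m\le p/2$. Then \eqref{eq:threshold} gives $|S|\le3p/4$. If $p<p_0$, list all sets of at most $p$ channels. Otherwise apply Theorem~\ref{thm:search}, with all channels allowed.

Suppose now that $2r>m>p/2$, and put $p'=p-m\ge2s$. We regard all inputs as suspect. If $p'<p_0$, list the unions of $\U$ with $s$ outputs. Otherwise, we form $\lfloor J/3\rfloor$ independent standard $p'\times p$ matrices $G'_j$ with $\ker G'_j=\spn G_j$, using three frequencies for each. The first gives a matrix $R$ whose rows are an orthonormal basis of the left kernel of $G_j$. Since $p'<m$, the other two supply independent Gaussian matrices of sizes $p'\times p'$ and $p'\times p$. Orthonormalizing the former gives a Haar unitary $U$. Rescale the latter to be standard, and let $\Lambda$ be the Cholesky factor of its row Gram matrix. The matrix $UR$ is uniformly distributed among matrices with orthonormal rows, and is independent of $\Lambda$. Hence $G'_j=\Lambda UR$ is standard.

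Apply Theorem~\ref{thm:search} to the $G'_j$, allowing only their $p$ Gaussian columns, which are indexed by $\Y$. The unknown set is $S_y$, of size at most $p'/2$. To answer a query $E$, apply Lemma~\ref{lem:oracle} to $\U\cup E$, multiply the resulting vectors by $G'_j$, project and normalize. This is an oracle for $S_y$ because $\ker G_j'=\spn G_j$. Add $\U$ to every returned set.

The total failure probability is at most $1/J+1/J+1/\lfloor J/3\rfloor\le6/J$.
\end{proof}

\subsection{A cost with few degrees of freedom}

Fix $\epsilon$, put $\kappa=\epsilon^{3/2}/9$, and let $\delta\in(0,1)$ be a small constant that is chosen in Section~\ref{sec:search}. ``Bounded'' and ``large'' refer to constants that depend only on $\epsilon$ and $\delta$.

Let $P_{j,T}$ be the orthogonal projection onto $\spn H_{j,T}$. Put $Q(x)=(1-x/16)^\ell$, where $\ell$ is an even integer with $(1-\kappa^2/16)^\ell\le\delta/4$. Given unit vectors $v_j$, define
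\[
\rho(T)=\frac1J\sum_j\|v_j-P_{j,T}v_j\|^2,\qquad
F(T)=\frac1J\sum_jv_j^*\,Q(H_{j,T}H_{j,T}^*)\,v_j .
\]
Since $Q\ge0$ and $Q(0)=1$, we have $\rho(T)\le F(T)$. We will show that $F$ is approximately determined by a bounded number of linear statistics of $T$, however the $v_j$ are chosen.

\paragraph{Wick words.}
For a $p\times m$ matrix $G$, let $\mathbf G=\left[\begin{smallmatrix}0&G^*\\G&0\end{smallmatrix}\right]$. Let $d_0,\dots,d_k$ be real diagonal $N\times N$ matrices supported on alternating sides, and write $\langle d\rangle=\frac1p\tr d$. We call $d_0\mathbf Gd_1\cdots\mathbf Gd_k$ an \emph{ordinary word}. The \emph{Wick word} is defined by $W(d_0)=d_0$, $W(d_0,d_1)=d_0\mathbf Gd_1$ and
\begin{equation}\label{eq:wick}
W(d_0,\dots,d_k)=d_0\mathbf G\,W(d_1,\dots,d_k)-\langle d_1\rangle\,W(d_0d_2,d_3,\dots,d_k).
\end{equation}
For even $k$, let $\mathcal I_k=\Y\times\U\times\dots\times\Y$, with $k+1$ factors. By multilinearity, $W(\Phi)$ is defined for every real tensor $\Phi$ on $\mathcal I_k$, and we view it as a $p\times p$ matrix. We write $W_j$ when $G=G_j$.

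We need two norms on these tensors. Let $\Phi|_{i_l=i}$ be the slice in which the index at position $l$ equals $i$. The first norm is
\[
\|\Phi\|_{\rm sl}=p^{-k/2}\max_{l,i}\big\|\Phi|_{i_l=i}\big\|_F .
\]
For the second, assign to each position either a fixed channel or a variable; positions on the same side may share a variable. Sum $|\Phi|$ over all values of the variables, and divide by $p$ for each variable used. Let $\|\Phi\|_\diamond$ be the maximum of this quantity over all assignments. There are polynomially many assignments, and $\|\Phi\|_\diamond\ge\max|\Phi|$. Both norms are at most one on a tensor product of indicators of sets of size at most $p$.

\begin{lem}\label{lem:haagerup}
For every even $k$ and $\delta_0>0$ there is a $K_0$ such that, for all sufficiently large $p$, all $m$, a standard $G$ and every $\Phi$,
\[
\Ex\|W(\Phi)\|\le K_0\|\Phi\|_{\rm sl}+\delta_0\|\Phi\|_\diamond .
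\]
The threshold on $p$ depends only on $k$ and $\delta_0$.
\end{lem}

We say that $j$ is \emph{good for $T$} if $\kappa\|z\|\le\|H_{j,T}z\|\le4\|z\|$ for all $z$. It is then good for every subset of $T$.

\begin{lem}\label{lem:regular}
For every $\delta'>0$ there are $K,p_0,c_0$, depending only on $\epsilon,\delta,\delta'$, with the following property. If $p\ge p_0$ and $J\ge N^{c_0}$, then independent standard $G_1,\dots,G_J$ satisfy the following with probability at least $1-1/J$.
\begin{enumerate}
\item[(P1)] For each $T$ with $|T|\le(1-\epsilon)p$, all but at most $\delta J$ indices $j$ are good for $T$.
\item[(P2)] For each such $T$, $\ \frac1J\sum_j\|Q(H_{j,T}H_{j,T}^*)P_{j,T}\|\le\delta$.
\item[(P3)] For each even $k\le2\ell$ and every $\Phi$, $\ \frac1J\sum_j\|W_j(\Phi)\|\le K\|\Phi\|_{\rm sl}+\delta'\|\Phi\|_\diamond$.
\end{enumerate}
\end{lem}

Both lemmas are proved in the Appendix. Properties (P1)--(P3) do not involve the $v_j$, which is why the attack may depend on the system. From here on we assume them, for the $\delta'$ chosen in the next proof, and the argument is deterministic.

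\begin{lem}\label{lem:linear}
There is a bounded $K_*$ with the following property. From any unit vectors $v_j$, one can compute in polynomial time vectors $g_1,\dots,g_N\in\mathbb R^{K_*}$ such that, with $g(T)=\sum_{i\in T}g_i$,
\[
\sum_{i\in T}\|g_i\|\le K_*,\qquad |F(T)-F(T')|\le\delta+\|g(T)-g(T')\|
\]
for all sets $T,T'$ of size at most $p$.
\end{lem}

\begin{proof}
\emph{Step 1: expansion.} We have $H_TH_T^*=G\one_{T_u}G^*+\one_{T_y}$. Hence $Q(H_TH_T^*)$ is a combination of ordinary words whose odd factors are $\one_{T_u}$ and whose even factors are $\one_{T_y}$ or $\one_\Y$. The factors on each side are closed under products. Solving \eqref{eq:wick} for its first term on the right and using induction on the length, we get
\[
Q(H_TH_T^*)=\sum_\alpha q_\alpha(|T_u|/p,\,|T_y|/p)\,W(\Phi_{\alpha,T}).
\]
Each $\Phi_{\alpha,T}$ is a tensor product of $k+1\le2\ell+1$ such factors, in a pattern $\alpha$. The patterns and the polynomials $q_\alpha$ depend only on $\ell$. Let $K_1$ bound both $\sum_\alpha|q_\alpha|$ and the sum of the Lipschitz constants of the $q_\alpha$ on $[0,1]^2$. Set $\delta'=\delta/(8K_1)$.

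Define tensors $\Theta_k$ by $\langle\Theta_k,\Phi\rangle=\operatorname{Re}\frac1J\sum_jv_j^*W_j(\Phi)v_j$. They have polynomial size, and $F(T)=\sum_\alpha q_\alpha\langle\Theta_k,\Phi_{\alpha,T}\rangle$, where $k$ depends on $\alpha$. By (P3),
\begin{equation}\label{eq:theta}
|\langle\Theta_k,\Phi\rangle|\le K\|\Phi\|_{\rm sl}+\delta'\|\Phi\|_\diamond .
\end{equation}

\emph{Step 2: decomposition.} The right side of \eqref{eq:theta} is the support function of a Minkowski sum of two dual balls. Also, $\|\cdot\|_{\rm sl}$ is a maximum of $k+1$ norms, one per position. By duality, there is a decomposition $\Theta_k=\sum_{l=0}^k\Theta_{k,l}+R_k$ with
\[
\sum_{l,i}p^{k/2}\big\|\Theta_{k,l}|_{i_l=i}\big\|_F\le2K,\qquad |\langle R_k,\Phi\rangle|\le2\delta'\|\Phi\|_\diamond\ \text{ for all }\Phi,
\]
and one exists even without the factors $2$. The norm $\|\cdot\|_\diamond$ is a maximum of polynomially many weighted $\ell_1$ seminorms. Finding the decomposition is therefore a second-order cone program of polynomial size. Thanks to the slack, it is solved in polynomial time by the ellipsoid method \cite{gls}.

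\emph{Step 3: weights.} Let $\lambda_i=\sum_{k,l}p^{k/2}\|\Theta_{k,l}|_{i_l=i}\|_F$, so that $\sum_i\lambda_i\le K_2:=2K(\ell+1)$. Put $\omega_i=1/p+\lambda_i/K_2$. Every set of at most $p$ channels has $\omega$-weight at most $2$. Let $\hat\Theta_{k,l}$ be $\Theta_{k,l}$ with each entry divided by $(\omega_{i_0}\cdots\omega_{i_k})^{1/2}$. Using $\omega\ge1/p$ at all positions other than $l$,
\[
\|\hat\Theta_{k,l}\|_F^2\le\sum_i\lambda_i^2/\omega_i\le K_2^2 .
\]
Thus $\hat\Theta_k=\sum_l\hat\Theta_{k,l}$ has bounded Frobenius norm. Flatten each $\hat\Theta_k$ along each position, into a matrix $M$ with rows indexed by channels. Let $\Sigma$ be the sum of all the products $MM^{\top}$. It is positive semidefinite with bounded trace. Write $\|z\|_\Sigma^2=z^{\top}\Sigma z$.

\emph{Step 4: comparison.} We have $\langle\Theta_k-R_k,\bigotimes_ld_l\rangle=\langle\hat\Theta_k,\bigotimes_l\sqrt\omega\,d_l\rangle$, where $\sqrt\omega\,d_l$ is the entrywise product. For our factors, $\|\sqrt\omega\,d_l\|\le\sqrt2$. Put $z_u=\sqrt\omega(\one_{T_u}-\one_{T'_u})$ and $z_y=\sqrt\omega(\one_{T_y}-\one_{T'_y})$, which have norm at most $2$. Change the coefficients $q_\alpha$ first, using \eqref{eq:theta}. Then change the factors one at a time. This gives, for a bounded $K_3$,
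\[
|F(T)-F(T')|\le4K_1\delta'+K_3\Big(\frac{\big||T_u|-|T'_u|\big|+\big||T_y|-|T'_y|\big|}{p}+\|z_u\|_\Sigma+\|z_y\|_\Sigma\Big),
\]
and $4K_1\delta'=\delta/2$. As $\tr\Sigma$ is bounded, only a bounded number of its eigenvalues exceed any given constant. An approximate eigendecomposition therefore gives a bounded number of unit vectors $b_\nu$ and a bounded $K_4$ with
\[
\|z\|_\Sigma\le\frac{\delta}{8K_3}\|z\|+K_4\sum_\nu|b_\nu^{\top}z| .
\]
The first term on the right contributes at most $\delta/2$ in total. Let $g_i$ have two blocks, one per side. The block for the side of $i$ contains $1/p$ and the numbers $\sqrt{\omega_i}\,b_{\nu,i}$, and the other block is zero. After multiplying all $g_i$ by a bounded constant, the second claim holds. The first holds because $\sum_{i\in T}\sqrt{\omega_i}\,|b_{\nu,i}|\le\sqrt2$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Candidate sets}

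In this subsection the $v_j$ satisfy \eqref{eq:oracle}, and $S'=S\cup E\subseteq\mathcal A$ has size at most $(1-2\epsilon)p$. A set of small cost need not be close to $S'$ when the two sets together have more than $p$ channels. We therefore connect them by small steps.

A \emph{$\theta$-chain of length $b$} to $T$ is a sequence $S'=T_0,T_1,\dots,T_b=T$ with $\rho(T_\nu)\le\theta$ and $|T_{\nu-1}\cup T_\nu|\le(1-\epsilon)p$ for $1\le\nu\le b$.

\begin{lem}\label{lem:list}
Let $p$ be large and $b=\lceil2/\epsilon\rceil$. From the $v_j$ one can compute in polynomial time a list $\mathcal L$ of subsets of $\mathcal A$, each of size at most $p$, that contains a set $T^*$ with a $4\delta$-chain of length $b$. The running time is polynomial for arbitrary unit vectors $v_j$.
\end{lem}

\begin{proof}
Put $\tau=\delta^2/(16bK_*)$, and call $i$ \emph{heavy} if $\|g_i\|>\tau$. For large $p$, Lemma~\ref{lem:linear} allows at most $K_*/\tau$ heavy channels. Round each $g_i$ to a grid of mesh $\delta/(2p\sqrt{K_*})$. The \emph{type} of a set of at most $p$ channels consists of its size, its heavy elements and the sum of its rounded vectors. There are $p^{O(1)}$ types. Scan the channels of $\mathcal A$ one at a time, keeping one subset of each type attained so far. The final collection is $\mathcal L$.

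Let $T^*\in\mathcal L$ have the type of $S'$. Then $\|g(T^*)-g(S')\|\le\delta$. Pair the elements of $S'\setminus T^*$ with those of $T^*\setminus S'$. None of them is heavy. So the changes in $g$ caused by swapping these pairs have norms at most $2\tau$, and these norms sum to at most $2K_*$. Their squared norms sum to at most $4\tau K_*=\delta^2/(4b)$.

Give each pair an independent uniform label in $\{1,\dots,b\}$, and let $T_\nu$ result from $S'$ by swapping the pairs with labels at most $\nu$. The mean of $g(T_\nu)-g(S')$ has norm at most $\delta$, and its variance is at most $\delta^2/(4b)$. By Chebyshev's inequality, with probability at least $3/4$ we have $\|g(T_\nu)-g(S')\|\le2\delta$ for all $\nu$. The number of pairs with a given label has mean and variance at most $p/b\le\epsilon p/2$. So for large $p$, with probability at least $3/4$, no label is used more than $\epsilon p$ times.

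Fix a labeling with both properties. Then $|T_{\nu-1}\cup T_\nu|\le(1-\epsilon)p$. By (P2), $F(S')\le\delta$. Lemma~\ref{lem:linear} now gives $\rho(T_\nu)\le F(T_\nu)\le4\delta$.
\end{proof}

Let $z_j(T)\in\mathbb C^N$ be the minimum-norm vector supported on $T$ with $H_jz_j(T)=P_{j,T}v_j$. The \emph{profile} of $T$ is the following measure on $T\setminus E$:
\[
\mu_T(i)=\frac1J\sum_j\frac{|z_j(T)_i|^2}{\|z_j(T)|_{\overline E}\|^2},
\]
where a term with zero denominator counts as zero. By \eqref{eq:oracle}, $\mu_{S'}$ is a probability measure on $S\setminus E$. The observer does not know it, but can approximate it.

\begin{lem}\label{lem:profile}
\begin{enumerate}
\item If there is a $\theta$-chain of length $b$ to $T$, then $\|\mu_T-\mu_{S'}\|_1\le b\,(32\sqrt\theta/\kappa+2\delta)$.
\item If $T\supseteq E$, then $\rho(T)\le\delta+16\kappa^{-2}\mu_{S'}(\overline T)$.
\end{enumerate}
\end{lem}

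\begin{proof}
Let $j$ be good for each $T_{\nu-1}\cup T_\nu$, and put $\varrho_\nu=\|v_j-P_{j,T_\nu}v_j\|$. Then $\varrho_0=0$ and $\kappa\|z_j(T_\nu)-z_j(T_{\nu-1})\|\le\varrho_\nu+\varrho_{\nu-1}$. Hence
\[
\|z_j(T)-z_j(S')\|\le\frac2\kappa\sum_{\nu=1}^b\varrho_\nu .
\]
Put $z=z_j(S')|_{\overline E}$ and $z'=z_j(T)|_{\overline E}$. Since $v_j\perp\spn H_{j,E}$, we have $1=v_j^*H_jz_j(S')\le4\|z\|$. The normalized squared moduli of $z$ and $z'$ differ in $\ell_1$ by at most $4\|z-z'\|/\|z\|\le16\|z-z'\|$, and this is also true if $z'=0$. The average of $\varrho_\nu$ over $j$ is at most $\sqrt\theta$. By (P1), at most $b\delta J$ indices were excluded, and each contributes at most $2$. This proves the first claim.

For the second, let $j$ be good for $S'$. Then $\|v_j-P_{j,T}v_j\|\le4\|z_j(S')|_{\overline T}\|$ and $\|z_j(S')|_{\overline E}\|\le1/\kappa$. Square, average, and bound the term of every other $j$ by one.
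\end{proof}

\subsection{The search}\label{sec:search}

The attack amplitudes may differ enormously between channels, so one profile need not reveal all of $S$. The search therefore proceeds in rounds. It must add few innocent channels to $E$, and it can afford to branch only a bounded number of times. Set
\[
\beta=\epsilon/3,\qquad \theta=(\beta\kappa/64)^2,\qquad \lambda=\kappa^2\theta/64,\qquad h=\lfloor\epsilon p\rfloor ,
\]
and let $p$ be large enough that $h\ge\epsilon p/2$. With $b=\lceil2/\epsilon\rceil$, choose $\delta\le\theta/2$ so small that
\begin{equation}\label{eq:delta}
b\,(64\sqrt\delta/\kappa+2\delta)\le\lambda\beta\epsilon/2 .
\end{equation}
Each channel has a score $\xi_i\in[0,1]$. The algorithm starts with $E=\emptyset$ and $\xi=0$.

\medskip\noindent\textbf{Algorithm} \textsc{Search}$(E,\xi)$
\begin{enumerate}
\item If $|E|>(1-2\epsilon)p$, stop. Otherwise query the oracle. If it reports success, output $E$ and stop.
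\item Compute $\mathcal L$. For each $T\in\mathcal L$, let $T^{\rm top}$ consist of the $h$ channels of $T\setminus E$ with the largest values of $\mu_T$, or all of them if there are fewer. Put $T'=E\cup T^{\rm top}$.
\item (Scoring.) If $\rho(T')\le\theta$ for some $T\in\mathcal L$, take the first such $T$. Stop if $\mu_{T'}=0$. Otherwise add to $\xi$ the largest multiple of $\mu_{T'}$ that keeps all scores at most one. Add the channels with score one to $E$, and return to step 1.
\item (Branching.) If there is no such $T$, call \textsc{Search}$(T',\xi)$ for every $T\in\mathcal L$ with $|T^{\rm top}|=h$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Every round enlarges $E$, and $|E|$ never exceeds $p$. A path therefore has at most $p$ rounds, of which at most $p/h\le2/\epsilon$ branch. So the total work is polynomial.

Call the channels outside $S$ \emph{innocent}. Follow the path that chooses $T^*$ at every branching. We show by induction that $E$ contains at most $\epsilon p$ innocent channels on this path. If this holds at the start of a round, then $|S'|\le(1-2\epsilon)p$, the oracle's answer is valid, and Lemmas~\ref{lem:list} and~\ref{lem:profile} apply.

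\emph{Scoring rounds.} We have $|S'\cup T'|\le(1-\epsilon)p$, so $S',T'$ is a $\theta$-chain of length one. Lemma~\ref{lem:profile} gives $\|\mu_{T'}-\mu_{S'}\|_1\le\beta/2+2\delta\le\beta$. Thus $\mu_{T'}$ has mass at least $1-\beta$ on $S$ and at most $\beta$ elsewhere. The innocent channels gain at most $2\beta$ times the score gained by $S$. The total score of $S$ never exceeds $p$. Hence scoring rounds add at most $2\beta p$ innocent channels altogether.

\emph{Branching rounds.} Let $T=T^*$ and $T'=E\cup T^{\rm top}$. Here $\rho(T')>\theta$, so the second part of Lemma~\ref{lem:profile} gives $\mu_{S'}(\overline{T'})\ge\kappa^2(\theta-\delta)/16\ge2\lambda$. The first part and \eqref{eq:delta} give
\[
\|\mu_T-\mu_{S'}\|_1\le\lambda\beta\epsilon/2 .
\]
Hence $\mu_T(\overline{T'})\ge\lambda$. In particular $|T^{\rm top}|=h$, so this branch is explored. Since $|T|\le p$, some channel outside $T'$ has $\mu_T\ge\lambda/p$, and therefore so does every channel of $T^{\rm top}$. As $\mu_{S'}$ vanishes on innocent channels, at most $\beta\epsilon p/2\le\beta h$ channels of $T^{\rm top}$ are innocent. Branching rounds add at most $p$ channels in total, so they add at most $\beta p$ innocent ones.

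The total is at most $3\beta p=\epsilon p$, which completes the induction. The path can therefore stop only when the oracle reports success, and then $S\subseteq E$.
\end{proof}

\section{Random Systems}\label{sec:random}

We now prove Corollary~\ref{cor:models}. For a Gaussian system, put $L=\lfloor n^{1/10}\rfloor$. We show that both models are $J$-diverse with $J=\lfloor L^{1/20}\rfloor$ when $c$ is large. The corollary then follows from Theorem~\ref{thm:main}. We may assume that $L$ exceeds any absolute constant and that $N\le J$. All implied constants in this section are absolute.

Let $R=1\pm L^{-1/2}$, with the sign specified below. For $j=\pm1,\dots,\pm J$, put
\[
\zeta_j=R\,e^{\mathrm i\pi j/(J+1)},\qquad \nu^2=\sum_{t<L}R^{2t},\qquad \chi_j=\nu^{-1}(1,\zeta_j,\dots,\zeta_j^{L-1})^{\top}.
\]
The $\chi_j$ are unit vectors, and $\chi_{-j}=\bar\chi_j$. For $j\ne l$, summing a geometric series gives
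\begin{equation}\label{eq:gram}
|\chi_j^*\chi_l|\le\frac{1+R^{2L}}{|1-R^{2L}|}\cdot\frac{|1-R^2|}{|1-\bar\zeta_j\zeta_l|}=O(JL^{-1/2}).
\end{equation}

In both models we will write $G_j=M_j+\Xi X_j/\sqrt p$, where $\Xi$ has independent real $\mathcal N(0,1)$ entries and is independent of the $M_j$ and $X_j$. Put $X_{-j}=\bar X_j$. Suppose that, for all $j$ and $l$,
\begin{equation}\label{eq:suff}
\|X_j^*X_l-\delta_{jl}I\|=O(JL^{-1/2}),\qquad \|M_j\|_F\le L^{-1/2},
\end{equation}
where $\delta_{jl}$ is the Kronecker symbol. Given the $M_j$ and $X_j$, the real and imaginary parts of all entries of $\sqrt{2p}\,G_1,\dots,\sqrt{2p}\,G_J$ form a Gaussian vector. Its covariance is unitarily equivalent to $p$ copies of the block matrix $[X_j^*X_l]$. By Pinsker's inequality, the total variation distance between $\mathcal N(\mu,\Sigma)$ and $\mathcal N(0,I)$ is $O(\|\mu\|+\|\Sigma-I\|_F)$. Here this is $O(NJ^2L^{-1/2})=o(1/J)$. It therefore suffices to prove \eqref{eq:suff} with probability $1-o(1/J)$.

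\subsection{Perturbed systems}

Take $R=1+L^{-1/2}\le1+\vartheta$ and $\gamma_j=1/(\sigma\nu\zeta_j\sqrt p)$. Then $\Xi=[\Delta_1\ \cdots\ \Delta_L]$, $X_j=\chi_j\otimes I_m$ and $M_j=\gamma_jG_0(\zeta_j)$. The first bound in \eqref{eq:suff} is \eqref{eq:gram}. Since $\nu\ge R^{L-1}\ge e^{\sqrt L/2}$, we have $\|M_j\|_F\le(M_0/\sigma)e^{-\sqrt L/2}$. The hypothesis on $L$ gives the second bound.

\subsection{Gaussian systems}

Rescaling $\zeta$ and $G$ reduces to $\varsigma=1$, with $D$ multiplied by $\varsigma$. Take $R=1-L^{-1/2}$ and $\gamma_j=1/(\nu\zeta_j\sqrt{np})$. Then
\[
\Xi=C,\qquad X_j=(I-\zeta_jA)^{-1}B/(\nu\sqrt n),\qquad M_j=\gamma_jD .
\]
With probability $1-O(N^2/\sqrt n)$ we have $\|D\|_F\le n^{1/4}$, which gives the bound on $M_j$.

To control $X_j$, run the block Arnoldi process. Put $Z_0=B$. Given $Z_0,\dots,Z_t$, let $[U_0\ \cdots\ U_t]$ be their Gram--Schmidt orthonormalization, and put $Z_{t+1}=\sqrt n\,AU_t$. The block $U_t$ is determined by $B$ and by $AU_0,\dots,AU_{t-1}$, and it is orthogonal to the earlier blocks. Hence all entries of $Z=[Z_0\ \cdots\ Z_L]$ are independent $\mathcal N(0,1)$ variables.

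Let $U=[U_0\ \cdots\ U_L]$, which has $k=(L+1)m$ columns. The triangular factor of $Z/\sqrt n$ has $\mathcal N(0,1/n)$ entries above the diagonal. Its $i$th diagonal entry is the square root of $1/n$ times a chi-squared variable with $n-i+1$ degrees of freedom. Thus $\Ex\|Z/\sqrt n-U\|_F^2=O(k^2/n)$. With probability $1-O(n^{-1/5})$,
\[
\|Z/\sqrt n-U\|\le\alpha:=kn^{-2/5}.
\]
On this event, $A$ has norm at most $1+\alpha$ on the span of $U_0,\dots,U_{L-1}$. The columns of $A^tB$ lie in the span of $U_0,\dots,U_t$. So the errors $\alpha_t=\|A^tB/\sqrt n-U_t\|$ satisfy $\alpha_0\le\alpha$ and $\alpha_{t+1}\le(1+\alpha)\alpha_t+\alpha$ for $t<L$. Hence $\alpha_t=O(L\alpha)$ for $t\le L$.

We also need a crude resolvent bound. The distance from a column of $I-\zeta_jA$ to the span of the others is the modulus of its inner product with an independent unit vector. The real or the imaginary part of this inner product is a Gaussian of variance at least $R^2/(2n)$. So the distance is below $n^{-5/2}$ with probability $O(n^{-2})$. The rows of the inverse have the reciprocal distances as their norms. Hence $\|(I-\zeta_jA)^{-1}\|\le n^3$ for all $j$, with probability $1-O(J/n)$.

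Finally, $(I-\zeta A)^{-1}=\sum_{t<L}\zeta^tA^t+\zeta^L(I-\zeta A)^{-1}A^L$. Therefore
\[
\big\|X_j-[U_0\ \cdots\ U_{L-1}](\chi_j\otimes I_m)\big\|=O\big(L^2\alpha+n^3e^{-\sqrt L}\big)=O(m/L).
\]
Together with \eqref{eq:gram}, this proves \eqref{eq:suff} and completes the proof of Corollary~\ref{cor:models}. \qed

\section{Conclusion}\label{sec:conc}

We have shown that secure state estimation under sensor and actuator attacks has no computational gap for Gaussian systems of polynomially large order, or for suitably perturbed stable systems, when the initial state is known and there is no noise. With high probability, whatever number of attacks can be tolerated at all can be tolerated in polynomial time. It remains open whether the order can be reduced to a constant multiple of $m+p$, and whether the observer can be made robust to noise.

\begin{thebibliography}{99}\small
\bibitem{baron} D.~Baron, M.~F. Duarte, M.~B. Wakin, S.~Sarvotham, and R.~G. Baraniuk. Distributed compressive sensing. arXiv:0901.3403, 2009.
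\bibitem{bye} R.~Bar-Yehuda and S.~Even. A linear-time approximation algorithm for the weighted vertex cover problem. \emph{J. Algorithms}, 2:198--203, 1981.
\bibitem{bks} M.~Bo\.zejko, B.~K\"ummerer, and R.~Speicher. $q$-Gaussian processes: non-commutative and classical aspects. \emph{Comm. Math. Phys.}, 185:129--154, 1997.
\bibitem{davies} M.~E. Davies and Y.~C. Eldar. Rank awareness in joint sparse recovery. \emph{IEEE Trans. Inf. Theory}, 58(2):1135--1146, 2012.
\bibitem{fawzi} H.~Fawzi, P.~Tabuada, and S.~Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. \emph{IEEE Trans. Autom. Control}, 59(6):1454--1467, 2014.
\bibitem{vega} W.~Fernandez de la Vega, M.~Karpinski, R.~Kannan, and S.~Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. In \emph{Proc. STOC}, 2005.
\bibitem{fk} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19:175--220, 1999.
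\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{haagerup} U.~Haagerup. An example of a non nuclear $C^*$-algebra, which has the metric approximation property. \emph{Invent. Math.}, 50:279--293, 1979.
\bibitem{ht} U.~Haagerup and S.~Thorbj{\o}rnsen. Random matrices with complex Gaussian entries. \emph{Expo. Math.}, 21:293--337, 2003.
\bibitem{hautus} M.~L.~J. Hautus. Strong detectability and observers. \emph{Linear Algebra Appl.}, 50:353--368, 1983.
\bibitem{heckel} R.~Heckel and H.~B\"olcskei. Joint sparsity with different measurement matrices. arXiv:1210.2272, 2012.
\bibitem{mao} Y.~Mao, A.~Mitra, S.~Sundaram, and P.~Tabuada. On the computational complexity of the secure state-reconstruction problem. arXiv:2101.01827, 2021.
\bibitem{mingo} J.~A. Mingo and R.~Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.
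\bibitem{natarajan} B.~K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 24(2):227--234, 1995.
\bibitem{fabio} F.~Pasqualetti, F.~D\"orfler, and F.~Bullo. Attack detection and identification in cyber-physical systems. \emph{IEEE Trans. Autom. Control}, 58(11):2715--2729, 2013.
\bibitem{ramesh} L.~Ramesh, C.~R. Murthy, and H.~Tyagi. Phase transitions for support recovery from Gaussian linear measurements. arXiv:2102.00235, 2021.
\bibitem{ricard} \'E.~Ricard and Q.~Xu. Khintchine type inequalities for reduced free products and applications. \emph{J. Reine Angew. Math.}, 599:27--59, 2006.
\bibitem{shl} D.~Shlyakhtenko. $A$-valued semicircular systems. \emph{J. Funct. Anal.}, 166:1--47, 1999.
\bibitem{smt} Y.~Shoukry, P.~Nuzzo, A.~Puggelli, A.~L. Sangiovanni-Vincentelli, S.~A. Seshia, and P.~Tabuada. Secure state estimation for cyber-physical systems under sensor attacks: a satisfiability modulo theory approach. \emph{IEEE Trans. Autom. Control}, 62(10):4917--4932, 2017.
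\bibitem{source} M.~Showkatbakhsh, Y.~Shoukry, S.~Diggavi, and P.~Tabuada. Securing state estimation under sensor and actuator attacks: theory and design. arXiv:1904.01869, 2019.
\bibitem{smoothed} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51(3):385--463, 2004.
\bibitem{stojnic} M.~Stojnic, F.~Parvaresh, and B.~Hassibi. On the reconstruction of block-sparse signals with an optimal number of measurements. arXiv:0804.0041, 2008.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section*{Appendix}

We use three standard facts.
\begin{itemize}
\item[(F1)] If $Z$ is a standard $p\times m$ matrix and $p\to\infty$ with $m/p\to\alpha\in(0,1]$, then its largest and smallest singular values converge in probability to $1\pm\sqrt\alpha$ \cite{ht}.
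\item[(F2)] There is an absolute $C_0\ge1$ such that a standard $p\times p$ matrix satisfies $\Ex\|Z\|^{2M}\le C_0^M$ for $1\le M\le p$. This follows by integrating the Gaussian tail bound for the norm \cite{vershynin}.
\item[(F3)] (Genus expansion \cite{mingo}.) Let $G$ be standard. For an ordinary word that begins and ends on $\Y$ and has $2M$ letters $\mathbf G$,
\[
\Ex\tr(d_0\mathbf Gd_1\cdots\mathbf Gd_{2M})=\sum_\pi p^{1-2\gen(\pi)}\prod_{\mathcal B}\Big\langle\prod_{l\in\mathcal B}d_l\Big\rangle .
\]
Here $\pi$ runs over the $M!$ pairings of the letters $G$ with the letters $G^*$. The blocks $\mathcal B$ are the classes of positions whose indices $\pi$ forces to be equal, and there are $M+1-2\gen(\pi)$ of them. The genus $\gen(\pi)$ is a nonnegative integer, and it is zero exactly for the noncrossing pairings.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:haagerup}]
We bound $W(\Phi)$ in an infinite-dimensional model, and then compare moments.

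\emph{Step 1: the model.} Take a Hilbert space with an orthonormal basis $|i_0i_1\cdots\rangle$, indexed by the finite nonempty strings of channels from alternating sides. A diagonal matrix $d$ multiplies $|i_0\cdots\rangle$ by its entry at $i_0$. Put
\[
V|i_0\cdots\rangle=p^{-1/2}\sum_i|i\,i_0\cdots\rangle ,
\]
where $i$ runs over the side opposite to $i_0$. The adjoint deletes the first letter and multiplies by $p^{-1/2}$, and it annihilates strings of length one. For $d',d$ on opposite sides,
\begin{equation}\label{eq:cancel}
d'V^*dV=\langle d\rangle\,d' .
\end{equation}
Let $\widetilde W$ be the Wick word with $V+V^*$ in place of $\mathbf G$. Induction with \eqref{eq:wick} and \eqref{eq:cancel} gives
\[
\widetilde W(d_0,\dots,d_k)=\sum_{l=0}^kd_0Vd_1\cdots Vd_lV^*d_{l+1}\cdots V^*d_k .
\]
Indeed, the subtracted term in \eqref{eq:wick} cancels exactly those products in which the new $V^*$ precedes a $V$.

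The $l$th term of $\widetilde W(\Phi)$ maps $|i_k\cdots i_{l+1}i_l\,\upsilon\rangle$, where $\upsilon$ is a possibly empty tail, to
\[
p^{-k/2}\sum_{i_0,\dots,i_{l-1}}\Phi(i_0,\dots,i_k)\,|i_0\cdots i_{l-1}i_l\,\upsilon\rangle ,
\]
and it annihilates all other basis vectors. Different strings $i_l\upsilon$ give orthogonal domains and orthogonal ranges. On each domain, the map is $p^{-k/2}$ times a slice of $\Phi$ arranged as a matrix. Hence
\begin{equation}\label{eq:free}
\|\widetilde W(\Phi)\|\le(k+1)\|\Phi\|_{\rm sl}.
\end{equation}

\emph{Step 2: genus zero.} Put $\mathrm{Tr}_0(Y)=\sum_{i\in\Y}\langle i|Y|i\rangle$, so that $|\mathrm{Tr}_0(Y)|\le p\|Y\|$. Consider an ordinary word in the model, and expand each $V+V^*$. A term contributes to $\mathrm{Tr}_0$ only if its letters $V^*$ and $V$ match like opening and closing brackets. These terms correspond to the noncrossing pairings. Applying \eqref{eq:cancel} repeatedly to an innermost pair gives the product over blocks in (F3), and the outer block supplies the factor $p$. So $\mathrm{Tr}_0$ of the word equals the genus-zero part of (F3).

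Let $q\ge1$ be an integer with $qk\le p$, and write $W=W(\Phi)$. The expression $(WW^*)^q$ is the same linear combination of ordinary words in both models. By \eqref{eq:free}, the genus-zero part of $\Ex\tr(WW^*)^q$ is at most $p\,((k+1)\|\Phi\|_{\rm sl})^{2q}$.

\emph{Step 3: higher genus.} By \eqref{eq:wick}, a Wick word is a signed sum of at most $2^k$ ordinary words, multiplied by scalar factors $\langle d_l\rangle$. Each $d_l$ appears exactly once in each term. Choose one term in each of the $2q$ factors of $(WW^*)^q$. This leaves $2M$ letters $\mathbf G$ with $M\le qk$. Choose also a pairing $\pi$.

The resulting contribution is $\pm p^{1-2\gen(\pi)}$ times a contraction of $2q$ copies of $\Phi$. In this contraction the positions are partitioned into blocks, and each block carries one index, which is summed with weight $1/p$. Assign each index to the first copy in which it occurs. Take absolute values, and sum over the indices assigned to the last copy, then over those of the preceding copy, and so on. Each stage is at most $\|\Phi\|_\diamond$, whatever the remaining indices are. So the contraction has modulus at most $\|\Phi\|_\diamond^{2q}$.

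Let $M\ge1$. Applying (F3) and (F2) to a standard $M\times M$ matrix gives $\sum_\pi M^{-2\gen(\pi)}\le C_0^M$. Since $M\le p$,
\[
\sum_{\gen(\pi)\ge1}p^{1-2\gen(\pi)}\le p\,(M/p)^2C_0^M\le(4C_0)^M/p .
\]
With $C_1=4\sqrt{C_0}$, we conclude that
\[
\Ex\tr(WW^*)^q\le p\,\big((k+1)\|\Phi\|_{\rm sl}\big)^{2q}+p^{-1}\big(C_1^k\|\Phi\|_\diamond\big)^{2q}.
\]

\emph{Step 4: choice of $q$.} Taking roots,
\[
\Ex\|W\|\le p^{1/(2q)}(k+1)\|\Phi\|_{\rm sl}+p^{-1/(2q)}C_1^k\|\Phi\|_\diamond .
\]
Let $\Lambda=\max(2,C_1^k/\delta_0)$ and $q=\lfloor\log p/(2\log\Lambda)\rfloor$. For large $p$ we have $q\ge1$, $qk\le p$ and $\Lambda\le p^{1/(2q)}\le\Lambda^2$. The lemma holds with $K_0=(k+1)\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
We first bound expectations for one standard $G$, with $H=[G\ \ I]$. Fix $T$ with $|T|\le(1-\epsilon)p$, and put $p'=p-|T_y|$. Then $p'\ge\epsilon p$ and $|T_u|\le(1-\epsilon)p'$.

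Consider the submatrix of $G$ with rows outside $T_y$ and columns in $T_u$. Pad it with independent columns to size $p'\times\lfloor(1-\epsilon)p'\rfloor$, which cannot increase its smallest singular value. Similarly, pad $G_{T_u}$ to a square matrix. Note that $1-\sqrt{1-\epsilon}>\epsilon/2$. By (F1), with probability tending to one uniformly in $T$ and $m$, the submatrix has smallest singular value at least $\epsilon^{3/2}/2$, and $\|G_{T_u}\|\le3$. On this event $\|H_T\|\le4$. If $v=H_T(w,a)$, then $\|w\|\le2\epsilon^{-3/2}\|v\|$ and $\|a\|\le\|v\|+3\|w\|$, so $\|(w,a)\|\le\|v\|/\kappa$. Thus $G$ is good for $T$ with probability at least $1-\delta/2$ when $p$ is large.

On the good event, the norm in (P2) is at most $(1-\kappa^2/16)^\ell\le\delta/4$. Its second moment is bounded, by (F2). The bad event has probability tending to zero, so the Cauchy--Schwarz inequality bounds the mean of this norm by $\delta/2$ for large $p$.

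For (P3), apply Lemma~\ref{lem:haagerup} with $\delta_0=\delta'/4$, and take the largest $K_0$ over $k\le2\ell$. For each $k$, fix a $\frac12$-net of the unit sphere of the norm $K_0\|\cdot\|_{\rm sl}+\delta_0\|\cdot\|_\diamond$, with at most $5^{N^{k+1}}$ points. At each net point, $\Ex\|W(\Phi)\|\le1$ and $\max|\Phi|\le1/\delta_0$.

We now have at most $\exp(N^{K'})$ nonnegative functions of $G$, for a constant $K'$: two for each $T$ and one for each net point. After enlarging $K'$, each is at most $(N\log J)^{K'}$ when all entries of $G$ have modulus at most $\log J$. The probability that some entry of some $G_j$ is larger is at most $JN^2e^{-p\log^2J}\le1/(2J)$.

Multiply each function by the indicator that all entries are that small, which does not increase its mean. By Hoeffding's inequality, the average of such a truncated function over $j$ exceeds its mean by more than $\delta/2$ with probability at most
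\[
\exp\!\Big(-\frac{J\delta^2}{2(N\log J)^{2K'}}\Big).
\]
If $J\ge N^{c_0}$ with $c_0$ large, these probabilities sum to at most $1/(2J)$. This proves (P1) and (P2). It also shows that the seminorm $\frac1J\sum_j\|W_j(\Phi)\|$ is at most $2$ on each net, and hence at most $4$ on the unit sphere. So (P3) holds with $K=4K_0$.
\end{proof}

\end{document}
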